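# Lower Bounds and an Exact Resolution Limit for the Hurst Parameters of a Filtered Fractional Brownian Sheet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu and Ding estimate all Hurst parameters of a fractional Brownian sheet at the rate $V^{-1/2}$, where $V$ is the sample volume, even if only one side of the sample grows. We determine how much of this survives when the sheet is sampled on a $T_1\times\dots\times T_d$ lattice through an unknown filter. Along every line parallel to an axis, the squared gain of the filter has relative Sobolev seminorm of order $\gamma+1/2$ at most $L$, with $L$ bounded. Estimators are arbitrary functions of the $N$th-order differences of the data, where $N>\max_iH_i+1/4$. This covers tensor wavelets with $N$ vanishing moments. For $H$ in a compact box and $T_c$ above a constant, the minimax root mean square error for $H_c$ has order
$$V^{-1/2}+L^{1/(2\gamma+1)}V^{-\gamma/(2\gamma+1)}+LT_c^{-\gamma}.$$
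When $T_c\to\infty$ and the last term dominates, we find its exact constant,
$$\frac{\sqrt{\pi\gamma}\;\Gamma(N-H_c+\gamma)}{\Gamma(\gamma+1/2)\,\Gamma(N-H_c)}.$$
The lower bound comes from two smoothly filtered sheets with different $H_c$ whose differences have exactly the same law on an infinite slab. A two-step wavelet estimator attains the constant up to any factor $1+\varepsilon$.

## I. Introduction

Images and volume data often scale differently along different axes. The fractional Brownian sheet (fBs) [2] describes this with one Hurst parameter $H_i$ per axis. Such data usually pass through an instrument whose response is known only approximately. They are also often thin in one direction, as with a stack of a few dozen large slices.

We start from the work of Wu and Ding [1], who regress the log-energies of the tensor wavelet coefficients of an exact fBs on the octaves. For a wavelet with $N>\max_iH_i+1/4$ vanishing moments, they prove asymptotic normality of the whole vector of estimates as soon as one side of the sample grows. They also note that the error has order $V^{-1/2}$ when all sides grow. In that model, long sides make up for a short one.

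Our purpose is to find how far any estimator can carry these conclusions when lattice data have passed through an unknown smooth filter. The filter has smoothness $\gamma$ and size $L$ (Definition 2), and $L=0$ gives the exact sheet. Under the same condition on $N$, and for $T_c$ above a constant, we find the order of the minimax error for every shape of rectangle. The rate $V^{-1/2}$ cannot be improved, and it is attainable only if $L=O(V^{-1/2})$. Volume stops helping once $L^2V$ exceeds $T_c^{2\gamma+1}$. Far beyond that point, as $T_c\to\infty$, the best possible error is asymptotic to $\Lambda(H_c)LT_c^{-\gamma}$, where
$$\Lambda(h)=\frac{\sqrt{\pi\gamma}\;\Gamma(N-h+\gamma)}{\Gamma(\gamma+1/2)\,\Gamma(N-h)}.\tag{1}$$
We call this error the resolution limit. The formula also gives the exact cost of each additional vanishing moment.

The closest earlier lower bound is due to Giraitis, Robinson and Samarov [3], who found the rate $n^{-\gamma/(2\gamma+1)}$ for one time series of length $n$. Higher smoothness and adaptation are treated in [4], [5], and rate-optimal wavelet estimators in [6]. For a single series the term $LT_c^{-\gamma}$ never dominates, so the resolution limit does not appear in that theory.

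For fields with a product singularity, parametric estimation is studied in [7] and a local Whittle estimator in [8]. Limit theorems for variations of the sheet and of separable fields are given in [9], [10]. For estimating a $\gamma$-smooth spectral density at a point, the minimax exponent is $\gamma/(2\gamma+d)$ [11]. Our exponent does not depend on $d$ because the singularity, and our smoothness assumption, extend along a whole hyperplane. Pötscher [12] showed that memory estimation is ill-posed over sufficiently rich classes. Karlsson and Georgiou [13] bounded, in weak metrics, the set of spectra that share finitely many covariances. To our knowledge, neither the minimax rate on rectangles nor the constant (1) was known.

Several of our tools are borrowed. Pairing a hardest two-point problem with an estimator of least bias is the optimal recovery method [14]. Bessel functions are the known tool for band-limited functions under a power weight [15], and we solve the resulting extremal problem by Wiener–Hopf factorization. The Neumann series in Lemma 2 is familiar from signal recovery [16]. The polynomial inequality in Lemma 3 is a case of known results for doubling weights [17].

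Section II defines the model and collects some estimates. Section III-A solves the extremal problem behind (1), and Section III-B states the main theorems. The example and the lower bounds are proved in Section III-C, and the estimator is built in Section III-D. Section IV discusses special cases.

## II. Preliminaries

Functions of $\lambda$ are $2\pi$-periodic, with $\lambda$ taken in $[-\pi,\pi]$. For such a function put
$$\hat w_k=\frac1{2\pi}\int w(\lambda)e^{-\mathrm ik\lambda}d\lambda,\qquad \|w\|_\gamma^2=\sum_{k\in\mathbb Z}|k|^{2\gamma+1}|\hat w_k|^2 .$$
On the real line, $\hat F(t)=\int F(x)e^{-\mathrm itx}dx$. We fix $\gamma>0$ and an integer $N\ge1$, and write $\delta=\min(1,\gamma/2)$ and $\langle x\rangle=1+|x|$. We also fix an even $\chi\in C_c^\infty(-2,2)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$. Constants $C$ may change from line to line.

**Definition 1.** The fBs $B^H$, $H\in(0,1)^d$, is the centered Gaussian field with covariance $\prod_i\frac12(|s_i|^{2H_i}+|t_i|^{2H_i}-|s_i-t_i|^{2H_i})$. The operator $\nabla^N$ takes the $N$th-order unit difference along every axis.

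The field $\nabla^NB^H$ on $\mathbb Z^d$ is stationary. Its spectral density is a constant multiple of $\prod_if_{H_i}(\lambda_i)$, where
$$f_h(\lambda)=|2\sin(\lambda/2)|^{2N}\sum_{j\in\mathbb Z}|\lambda+2\pi j|^{-2h-1}.$$
Put $a=a(h)=2N-2h-1>-1$. Separating the term $j=0$ gives
$$f_h(\lambda)=|2\sin(\lambda/2)|^{a}e^{\rho_h(\lambda)},\qquad |\partial_h^l\partial_\lambda^n\rho_h(\lambda)|\le C_{l,n}|\lambda|^{1-n}\tag{2}$$
for $\lambda\ne0$ and $l,n\ge0$, locally uniformly in $h\in(0,1)$.

**Definition 2.** The class $\mathcal G(\gamma,L)$ consists of the continuous positive functions $g$ on the $d$-torus, with $g(-\lambda)=g(\lambda)$, such that every function $w$ obtained by fixing all but one coordinate satisfies
$$\|w\|_\gamma\le L\,w(0).$$
In the model $(H,g)$, the field $X$ is centered, Gaussian and stationary, with
$$\mathbb EX(s)X(t)=\int e^{\mathrm i(s-t)\cdot\lambda}\,g(\lambda)\prod_{i=1}^df_{H_i}(\lambda_i)\,d\lambda .$$
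We observe $X$ on $\prod_i\{1,\dots,T_i\}$ and put $V=\prod_iT_i$.

Thus $X$ is the differenced sheet seen through a filter with squared gain $g$, which includes an unknown scale. It is computed from $T_i+N$ samples per side. A finite filter with $N$ vanishing moments factors through the $N$th difference. Hence any estimator built from interior discrete tensor wavelet coefficients with $N$ vanishing moments is a function of $X$.

**Lemma 1.** Let $w$ be continuous and periodic, $K\ge1$ and $n_0=\lceil\gamma\rceil+2$.

(i) $|w(\lambda)-w(0)|\le C\|w\|_\gamma|\lambda|^\delta$.

(ii) If $w$ is smooth and $\int|w^{(n)}|\le\eta K^{n-1}$ for $n=0$ and $n=n_0$, then $\|w\|_\gamma\le C\eta K^\gamma$.

(iii) If $w$ is smooth, vanishes for $|\lambda|\le1/K$, and satisfies $|w^{(n)}(\lambda)|\le\eta|\lambda|^{\delta-n}$ for $n\le n_0$, then $\|w\|_\gamma\le C\eta K^{\gamma-\delta}$.

*Proof.* For (i), use $|e^{\mathrm ik\lambda}-1|\le2|k\lambda|^\delta$ and the Cauchy–Schwarz inequality. For (ii), use $|\hat w_k|\le\eta K^{-1}\min(1,K/|k|)^{n_0}$.

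For (iii), split $w$ with the cutoffs $1-\chi(\lambda)$ and $\chi(2^j\lambda)-\chi(2^{j+1}\lambda)$, where $1\le 2^j\le2K$. By (ii), the pieces have seminorms at most $C\eta$ and $C\eta2^{j(\gamma-\delta)}$. Summing gives the claim. ∎

Let $\Pi_Kw=\sum_k\chi(k/K)\hat w_ke^{\mathrm ik\lambda}$. By Poisson summation, $\Pi_K$ is convolution with a kernel $\varpi_K$ satisfying
$$|\varpi_K^{(n)}(\lambda)|\le C_{n,r}K^{n+1}\langle K\lambda\rangle^{-r}\qquad(n,r\ge0).\tag{3}$$
The next lemma turns approximate equality of covariances into exact equality. Write $[w]_K=\int|w(\lambda)|\langle K\lambda\rangle^3d\lambda$.

**Lemma 2.** There is $\varepsilon_0>0$ with the following property. For every $K\ge1$ and every real, even, integrable $w$, there is a real, even, smooth $z$ that vanishes for $|\lambda|\le\varepsilon_0/K$ and satisfies
$$\hat z_k=\hat w_k\quad(|k|\le K),\qquad |z^{(n)}(\lambda)|\le C_nK^{n+1}\langle K\lambda\rangle^{-3}[w]_K\quad(n\ge0).$$

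*Proof.* By (3) and the inequality $\langle K\lambda\rangle\le\langle K(\lambda-\mu)\rangle\langle K\mu\rangle$,
$$|(\Pi_Ky)^{(n)}(\lambda)|\le C_nK^{n+1}\langle K\lambda\rangle^{-3}[y]_K .$$
Put $\chi_0(\lambda)=\chi(K\lambda/\varepsilon_0)$. For small $\varepsilon_0$ we have $[\chi_0\Pi_Ky]_K\le4C_0\varepsilon_0[y]_K\le\frac12[y]_K$. So the equation $y-\chi_0\Pi_Ky=w$ has a real even solution with $[y]_K\le2[w]_K$.

Take $z=(1-\chi_0)\Pi_Ky$. It obeys the stated bounds, and $z-w=\Pi_Ky-y$ has no Fourier coefficients with $|k|\le K$. ∎

**Lemma 3.** Let $F_\pm$ be even spectral densities, positive almost everywhere. Suppose that $F_+(\lambda)/|\lambda|^b$ lies between two positive constants whose ratio is at most $C_1$, where $-1/2\le b\le2N$. Let $\mathcal J$ be the sum of the two Kullback–Leibler divergences between the corresponding centered Gaussian series of length $T$. Then
$$\mathcal J\le CT\int\frac{(F_+-F_-)^2}{F_+F_-}\,\bigl(1+|T\lambda|^{-1/2}\bigr)\,d\lambda,$$
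where $C$ depends only on $C_1$ and $N$.

*Proof.* Let $\Sigma_\pm$ be the covariance matrices. Let $(Q_j^\pm)$ be orthonormal bases in $L^2(F_\pm)$ of the polynomials in $e^{\mathrm i\lambda}$ of degree less than $T$. Then
$$2\mathcal J=\bigl\|\Sigma_+^{-1/2}(\Sigma_+-\Sigma_-)\Sigma_-^{-1/2}\bigr\|_{HS}^2=\sum_{j,k}\Bigl|\int Q_j^+\overline{Q_k^-}\,(F_+-F_-)\Bigr|^2 .$$
By Bessel's inequality in $L^2(F_-)$, this is at most $\int\sum_j|Q_j^+|^2(F_+-F_-)^2/F_-$.

Any such polynomial $Q$ satisfies $|Q|^2=\Pi_T|Q|^2$. So (3) gives
$$\sup_\lambda|Q(\lambda)|^2\langle T\lambda\rangle^b\le CT\int|Q(\mu)|^2\langle T\mu\rangle^bd\mu .$$
For a small constant $\varepsilon_1$, the region $|\mu|\le\varepsilon_1/T$ contributes at most half of the left side. Elsewhere $\langle T\mu\rangle^b\le C|T\mu|^b$. The sum $\sum_j|Q_j^+(\lambda)|^2$ is the maximum of $|Q(\lambda)|^2$ subject to $\int|Q|^2F_+=1$. Therefore
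$$F_+(\lambda)\sum_j|Q_j^+(\lambda)|^2\le CT\Bigl(\frac{|T\lambda|}{\langle T\lambda\rangle}\Bigr)^b\le CT\bigl(1+|T\lambda|^{-1/2}\bigr).\qquad∎$$

We also use the standard two-point bound [18, Theorem 2.2].

**Theorem 1 (two-point bound).** Suppose that a real parameter differs by $2\Delta$ between two laws whose Kullback–Leibler divergence is at most $C$. Then, under one of the two laws, any estimator errs by at least $\Delta$ with probability at least $e^{-C}/4$.

## III. Limits of estimation

### A. Extremal profiles

In the variable $x=K\lambda$, the density $f_h$ is close to a multiple of $|x|^a$. Raising $h$ by $\Delta$ multiplies it by about $1-2\Delta\log|x|$. A sample with $K$ layers reveals only its integrals against functions whose Fourier transforms are supported in $[-1,1]$.

Part (i) below gives an invisible perturbation with this logarithmic singularity. Part (ii) gives a test function that detects the singularity.

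**Proposition 1.** Let $h\in(0,1)$, $a=a(h)$ and $\varepsilon>0$.

(i) There is a real even function $v$, continuous away from $0$, such that $|v(x)|\le C_r(1+|\log|x||)\langle x\rangle^{-r}$ for every $r$ and the Fourier transform of $|x|^av$ vanishes on $[-1,1]$. The function $\theta(t)=1-t\hat v(t)/\pi$, $t\ge0$, is continuous, has bounded support, and satisfies
$$2\int_0^\infty t^{2\gamma-1}\theta(t)^2dt<(1+\varepsilon)^2\Lambda(h)^{-2}.$$

(ii) There is a real even function $p$ with $\hat p\in C_c^\infty(-1,1)$ such that the Fourier transform $\Theta$ of $|x|^ap$ vanishes near $0$, and
$$2\int p(x)|x|^a\log|x|\,dx=1,\qquad 2\int_0^\infty t^{-2\gamma-1}\Theta(t)^2dt<(1+\varepsilon)^2\Lambda(h)^2 .$$

*Proof.* Put $\kappa=N-h$, so that $a=2\kappa-1$, and let
$$m(s)=\frac{\Gamma(\kappa)\,\Gamma((s+1)/2)}{\sqrt\pi\,\Gamma(\kappa+s/2)}.$$
Then $\Lambda(h)=\sqrt\gamma/m(2\gamma)$. On $\operatorname{Re}s\ge0$ the function $m$ is holomorphic and has no zeros. By Stirling's formula, $|m(s)|\asymp(1+|s|)^{1/2-\kappa}$ there. We write $\int_{(\sigma)}$ for $1/(2\pi\mathrm i)$ times the upward integral along the line with real part $\sigma$.

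*Step 1: a family of functions.* Let $\beta\in C_c^\infty(\mathbb R)$ be real with support in $[y_-,y_+]$, and put $\Phi(s)=\int\beta(y)e^{sy}dy$. For $\sigma>0$ define
$$P(x)=\int_{(\sigma)}M(z)|x|^{-z}dz,\qquad M(z)=2^{z-1}\frac{\Gamma(\kappa)\Gamma(z/2)}{\Gamma(\kappa-z/2)}\,\Phi(-z).$$
This is a Hankel transform of order $\kappa-1$, written in Mellin form.

The function $M$ decays faster than any power in vertical strips. Its only possible poles are simple ones at $0,-2,-4,\dots$. Moving the line to the right shows that $P$ and its derivatives decay rapidly. Moving it to $\operatorname{Re}z=-2n-1$ expresses $P$ as an even polynomial plus a $C^{2n}$ function. Hence $P$ is a real even Schwartz function, and $P(0)=\Phi(0)$.

For $0<\operatorname{Re}z<1$, the distribution $|x|^{-z}$ has Fourier transform
$$2^{1-z}\sqrt\pi\,\frac{\Gamma((1-z)/2)}{\Gamma(z/2)}\,|t|^{z-1}.$$
Apply this under the integral sign. For $P$, take $0<\sigma<1$ and substitute $s=-z$. For $|x|^aP$, take $\max(a,0)<\sigma<2\kappa$ and substitute $s=z-2\kappa$. After moving the lines to the right, we obtain, for $t>0$ and any $\sigma>0$,
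$$\hat P(t)=\frac\pi t\int_{(\sigma)}m(s)\Phi(s)\,t^{-s}ds,\tag{4}$$
$$\widehat{|x|^aP}(t)=2^a\Gamma(\kappa)^2\int_{(\sigma)}\frac{\Phi(-s-2\kappa)}{m(s)}\,t^{s}ds.\tag{5}$$
Letting $\sigma\to\infty$ shows that (4) vanishes for $t>e^{y_+}$ and that (5) vanishes for $t<e^{y_-}$. Since $M$ is the Mellin transform of $P$, we also have
$$\int P(x)|x|^a\log|x|\,dx=2M'(2\kappa)=-2^a\Gamma(\kappa)^2\,\Phi(-2\kappa).\tag{6}$$

*Step 2: approximation.* Let $\mathcal E$ be the set of transforms $\Phi$ of real functions $\beta\in C_c^\infty(0,\infty)$. Let $G$ be holomorphic with polynomial growth on $\operatorname{Re}s\le3\gamma/2$, and real on the real axis. Let $W$ be continuous with polynomial growth on the line $\operatorname{Re}s=\gamma$, and suppose that $GW$ is in $L^2$ of that line. We claim that there are $\Phi_n\in\mathcal E$ with
$$\Phi_nW\to GW\ \text{ in }L^2,\qquad \Phi_n(0)\to G(0).$$

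Fix $\Phi_0\in\mathcal E$ with $\Phi_0(0)=1$, and put $G_n(s)=G(s)\Phi_0(s/n)$. Then $G_n(0)=G(0)$, and $G_nW\to GW$ in $L^2$ by dominated convergence. The function $G_n$ is the transform of
$$\beta_n(y)=\int_{(\sigma)}G_n(s)e^{-sy}ds,$$
which is real, smooth and independent of $\sigma\le3\gamma/2$. Letting $\sigma\to-\infty$ shows that $\beta_n$ vanishes on a neighborhood of $(-\infty,0]$. Taking $\sigma=3\gamma/2$ shows that all its derivatives are $O(e^{-3\gamma y/2})$.

It follows that $\chi(y/r)\beta_n(y)\to\beta_n(y)$ in the Schwartz space as $r\to\infty$, both with and without the factor $e^{\gamma y}$. This proves the claim.

In the remaining steps we use two facts about the line $s=\gamma+\mathrm i\xi$:
$$|m(2\gamma-s)|=|m(s)|,\qquad \frac1{2\pi}\int|s|^{-2}d\xi=\frac1{2\gamma}.$$

*Step 3: proof of (i).* Take $\Phi\in\mathcal E$ with $\Phi(0)=1$, and put $v(x)=\int_1^\infty P(rx)\,dr/r$. The bound on $v$ holds because $P$ is a Schwartz function.

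By (5), the Fourier transform of $|x|^aP(rx)$ vanishes on $[-1,1]$ for each $r\ge1$. The $L^1$ norm of this function is $Cr^{-2\kappa}$, so the transform of $|x|^av$ vanishes there too.

Next, $t\hat v(t)=\int_0^t\hat P$ and $\int_0^\infty\hat P=\pi$. So (4) gives
$$\theta(t)=\frac1\pi\int_t^\infty\hat P=\int_{(\gamma)}\frac{m(s)\Phi(s)}s\,t^{-s}ds .$$
In particular, $\theta$ has bounded support. By Plancherel's theorem,
$$2\int_0^\infty t^{2\gamma-1}\theta^2dt=\frac1\pi\int\Bigl|\frac{m(s)\Phi(s)}s\Bigr|^2d\xi .$$
Apply Step 2 with $G(s)=m(2\gamma)/m(2\gamma-s)$ and $W(s)=m(s)/s$, and take $\Phi=\Phi_n/\Phi_n(0)$. The right side tends to $m(2\gamma)^2/\gamma=\Lambda(h)^{-2}$.

*Step 4: proof of (ii).* Take $\Phi\in\mathcal E$ with $\Phi(0)\neq0$, and let $\beta$ be the function that defines it. Apply Step 1 to $e^{2\kappa y}\beta(-y)$. This function is supported in $(-\infty,0)$, and its transform at $-s-2\kappa$ equals $\Phi(s)$. Put
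$$p=-\frac{P}{2^{a+1}\Gamma(\kappa)^2\,\Phi(0)}.$$
The support properties follow from (4) and (5), and the normalization follows from (6). By (5) and Plancherel's theorem,
$$2\int_0^\infty t^{-2\gamma-1}\Theta^2dt=\frac1{2\Phi(0)^2}\cdot\frac1{2\pi}\int\Bigl|\frac{\Phi(s)}{m(s)}\Bigr|^2d\xi .$$
Apply Step 2 with $G(s)=m(2\gamma-s)/(2\gamma-s)$ and $W=1/m$. Since $G(0)=m(2\gamma)/(2\gamma)$, the right side tends to $\gamma/m(2\gamma)^2=\Lambda(h)^2$. ∎

### B. The minimax error and its asymptotic behavior

Fix an axis $c\in\{1,\dots,d\}$ and a number $L_0>0$. Our first result is the example. It needs no relation between $N$ and $H$.

**Theorem 2.** Let $h\in(0,1)$ and $\varepsilon\in(0,1)$. There is $K_0$ such that the following holds for every integer $K\ge K_0$ and every $L\in(0,L_0]$. Put
$$\Delta=(1-\varepsilon)\Lambda(h)LK^{-\gamma}.$$
There are $C^\infty$ functions $g_\pm\in\mathcal G(\gamma,L)$, depending on $\lambda_c$ only, such that the two models with $H_c=h\pm\Delta$ and $g=g_\pm$ give $X$ the same law on the slab $\{t\in\mathbb Z^d:1\le t_c\le K\}$. The other Hurst parameters may take any common values. Moreover, $\sup|g_\pm-1|\le C\Delta\log K$.

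For the statistical results, fix a box
$$\mathcal H=\prod_i[h_i^-,h_i^+]\subset(0,1)^d,\qquad h_i^-<h_i^+,\qquad N>\max_ih_i^++1/4 .\tag{7}$$
Define
$$\mathcal R_c=\inf_{\hat H_c}\ \sup_{H\in\mathcal H,\ g\in\mathcal G(\gamma,L)}\bigl(\mathbb E|\hat H_c-H_c|^2\bigr)^{1/2},$$
where the infimum runs over all measurable functions of the observed values of $X$. Define $\mathcal R_c^*$ in the same way, with the error divided by $\Lambda(H_c)$.

**Theorem 3.** Assume (7). There is $T_0$ such that, for $0\le L\le L_0$, $T_c\ge T_0$ and arbitrary other sides $T_i\ge1$,
$$\mathcal R_c\asymp V^{-1/2}+L^{1/(2\gamma+1)}V^{-\gamma/(2\gamma+1)}+LT_c^{-\gamma}.\tag{8}$$
The number $T_0$ and the implied constants depend only on $d,N,\gamma,L_0$ and $\mathcal H$.

**Theorem 4.** Assume (7) and $0<L\le L_0$. If $T_c\to\infty$ and $L^2V/T_c^{2\gamma+1}\to\infty$, then
$$\frac{\mathcal R_c^*}{LT_c^{-\gamma}}\longrightarrow1 .$$

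**Remark 1.** The box $\mathcal H$ may be arbitrarily small. So Theorem 4 identifies $\Lambda(H_c)$ as the exact constant locally at each admissible $H$. Its hypotheses can hold only when $d\ge2$.

**Remark 2.** A product of one-variable members of $\mathcal G(\gamma,L)$, in distinct variables, is again a member. Theorem 2 can therefore be applied to several axes at once. On a rectangle with large sides, this gives $2^d$ models with parameters $h_i\pm(1-\varepsilon)\Lambda(h_i)LT_i^{-\gamma}$ and one common law.

### C. Proof of Theorem 2 and of the lower bounds

*Proof of Theorem 2.* All limits are taken as $K\to\infty$, uniformly in $L\in(0,L_0]$. Note that $\Delta\le CK^{-\gamma}$. Put
$$f_\pm=K^{\mp2\Delta}f_{h\pm\Delta},\qquad \tau=\frac{f_--f_+}{f_-+f_+},\qquad \ell(\lambda)=\log|2K\sin(\lambda/2)| .$$
We seek $g_\pm=K^{\mp2\Delta}(1\pm u(\lambda_c))$ with $u$ real, even and smooth. The spectral factors along axis $c$ are then $F_\pm=f_\pm(1\pm u)$, and
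$$F_+-F_-=(f_++f_-)(u-\tau).\tag{9}$$
The covariance of $X$ is a product over the axes. So the two laws agree on the slab if (9) has no Fourier coefficients with $|k|\le K$.

*Step 1: linearization.* By (2),
$$\tau=\tanh\bigl(2\Delta\ell+\tfrac12(\rho_{h-\Delta}-\rho_{h+\Delta})\bigr).$$
Hence $R=\tau-2\Delta\ell$ satisfies
$$|R|\le C\Delta|\lambda|+C\Delta^3(1+|\ell|)^3 .\tag{10}$$
For $|\lambda|\ge1/K$, the chain rule gives
$$|R^{(n)}|\le C_n\Delta|\lambda|^{1-n}+C_n(\Delta\log K)^3|\lambda|^{-n}\le C_n\Delta|\lambda|^{\delta-n}.$$
By Lemma 1(iii), $\|(1-\chi(K\lambda))R\|_\gamma=o(\Delta K^\gamma)$.

*Step 2: an approximate solution.* Take $v$ and $\theta$ from Proposition 1(i). For a function $F$ on $\mathbb R$, write $F_{[K]}(\lambda)=\sum_jF(K(\lambda+2\pi j))$. Its Fourier coefficients are $\hat F(k/K)/(2\pi K)$.

Since $\hat\ell_k=-1/(2|k|)$ for $k\neq0$, the function $U=\ell+v_{[K]}$ has coefficients
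$$\hat U_k=-\frac{\theta(|k|/K)}{2|k|}\quad(k\ne0),\qquad \hat U_0=\log K+O(1/K).$$
So $U$ is a trigonometric polynomial with $\sup|U|\le C\log K$. Convergence of Riemann sums gives, for large $K$,
$$\|2U\|_\gamma^2=2\sum_{k\ge1}k^{2\gamma-1}\theta(k/K)^2\le(1+\varepsilon)^2\Lambda(h)^{-2}K^{2\gamma}.$$
Define the smooth function $u_0=2\Delta U+(1-\chi(K\lambda))R$. Then
$$u_0-\tau=2\Delta v_{[K]}-\chi(K\lambda)R .\tag{11}$$

*Step 3: exact correction.* Put
$$w=(f_++f_-)(u_0-\tau)-4\Delta K^{-a}\,(|x|^av)_{[K]} .$$
By Proposition 1(i), the subtracted term has no Fourier coefficients with $|k|\le K$. To estimate $w$, set $\lambda=x/K$ and use the following facts.

- The terms $j\ne0$ in both periodizations are $O(K^{-r})$ for every $r$.
- By (2), $K^a(f_++f_-)(x/K)\to2|x|^a$. For any fixed $\eta\in(0,a+1)$, it is eventually at most $C|x|^a(|x|^\eta+|x|^{-\eta})$.
- By (10), on $0<|x|\le2$ the ratio $R(x/K)/\Delta$ tends to zero, and its modulus is at most $C(1+|\log|x||)^3$.

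Dominated convergence and (11) now give $[w]_K=o(\Delta K^{-a-1})$.

Let $z$ be the function that Lemma 2 assigns to $w$, and put $u_1=z/(f_++f_-)$. For $|\lambda|\ge\varepsilon_0/K$ the quantity $\Delta\ell$ is bounded. So (2) and $a>-1$ give
$$\bigl|\bigl(1/(f_++f_-)\bigr)^{(n)}\bigr|\le C_n|\lambda|^{-a-n}\le C_nK^{a+n}\langle K\lambda\rangle$$
in that region. Hence $u_1$ is smooth, and for each $n$,
$$|u_1^{(n)}|\le o(\Delta)\,K^n\langle K\lambda\rangle^{-2}.\tag{12}$$
By Lemma 1(ii), $\|u_1\|_\gamma=o(\Delta K^\gamma)$.

Take $u=u_0-u_1$. Then (9) equals $w-z+4\Delta K^{-a}(|x|^av)_{[K]}$, which has no Fourier coefficients with $|k|\le K$. Also $\sup|u|\le C\Delta\log K\to0$, and
$$\|u\|_\gamma\le(1+\varepsilon+o(1))\frac{\Delta K^\gamma}{\Lambda(h)}=(1-\varepsilon^2+o(1))L .$$
For large $K$ this is at most $L(1\pm u(0))$. Therefore $g_\pm\in\mathcal G(\gamma,L)$, and the bound on $g_\pm-1$ follows as well. ∎

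The same pair is hard to distinguish on samples thicker than $K$.

**Lemma 4.** Assume (7), and let $h\in(h_c^-,h_c^+)$. For large $K$ and every rectangle, the Kullback–Leibler divergence between the two models of Theorem 2 is at most $CV\Delta^2/K$.

*Proof.* If $T_c\le K$, the divergence is zero. Suppose that $T_c>K$. The two covariance matrices are Kronecker products that differ only in the factor for axis $c$. So the divergence is $V/T_c$ times that of one series of length $T_c$.

By (9)–(12), with $x=K\lambda$,
$$\frac{(F_+-F_-)^2}{F_+F_-}\le C\Delta^2(1+|\log|x||)^6\langle x\rangle^{-4}\bigl(|x|^{4\Delta}+|x|^{-4\Delta}\bigr).$$
Apply Lemma 3 with $b=a-2\Delta$, which is at least $-1/2$ by (7). Since $|T_c\lambda|^{-1/2}\le|x|^{-1/2}$, the integral in that lemma is at most $C\Delta^2/K$. ∎

*Proof of the lower bounds in Theorems 3 and 4.* Fix $h\in(h_c^-,h_c^+)$, and fix the other Hurst parameters in their intervals.

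First use Theorem 2 with $K=T_c$. Any estimator has the same law under both models. By the triangle inequality in $L^2$, one of its two root mean square errors is at least $\Delta$. This gives the third term of (8). Since $\Lambda$ is continuous and $\varepsilon$ is arbitrary, it also gives $\liminf\mathcal R_c^*/(LT_c^{-\gamma})\ge1$.

For the second term we may assume that $L^2V\ge1$, since otherwise it is at most $V^{-1/2}$. Take $\varepsilon=1/2$, and let $K$ be a sufficiently large fixed integer multiple of $\lceil(L^2V)^{1/(2\gamma+1)}\rceil$. By Lemma 4 the divergence is bounded. Theorem 1 then gives $\mathcal R_c\ge C^{-1}LK^{-\gamma}$, which has the required order.

For the first term take $g=1$ and $H_c=h\pm\Delta$, where $\Delta=\eta V^{-1/2}$ and $\eta$ is a small constant. By (2), the ratio in Lemma 3 is at most $C\Delta^2(1+|\log|\lambda||)^2|\lambda|^{-4\Delta}$. So the divergence is at most $CV\Delta^2\le C$, and Theorem 1 applies again. ∎

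### D. Two-step estimator

For a real window $\psi\in C_c^\infty(0,1)$ and an integer $K\le T_c$, put
$$d_\psi(t)=K^{-1}\sum_k\psi(k/K)\,X(t+ke_c),$$
where $e_c$ is the unit vector of axis $c$. This is a tensor wavelet coefficient of the filtered sheet with at least $N$ vanishing moments. It has scale $K$ along axis $c$ and the finest scale along the other axes. Let $S_\psi$ be the average of $d_\psi(t)^2$ over all $t$ for which it can be computed.

The first step of the estimator is a two-octave log-regression. The second step solves an equation that is linear in finitely many energies $S_\psi$.

**Theorem 5.** Assume (7), and let $\varepsilon>0$. There are constants $K_0$ and $C_\varepsilon$ and finitely many windows with the following property. For $K_0\le K\le T_c$, there is a function $\hat H_c$ of their energies such that
$$\bigl(\mathbb E|\hat H_c-H_c|^2\bigr)^{1/2}\le(1+\varepsilon)\Lambda(H_c)LK^{-\gamma}+C_\varepsilon\sqrt{K/V}$$
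for all $H\in\mathcal H$, $0\le L\le L_0$ and $g\in\mathcal G(\gamma,L)$.

*Proof.* Limits are taken as $K\to\infty$, uniformly over the models and over $h\in[h_c^-,h_c^+]$.

*Step 1: mean and variance of the energies.* Put
$$\bar g(\lambda_c)=\int g(\lambda)\prod_{i\ne c}f_{H_i}(\lambda_i)\,d\lambda_i .$$
This function is even, and $\|\bar g\|_\gamma\le L\bar g(0)$ by Minkowski's inequality.

Applying Lemma 1(i) to one coordinate at a time gives $g\le Cg(0)$ everywhere and $g\ge g(0)/2$ on a fixed neighborhood of the origin. Hence $g\le C\bar g(0)$. The estimator will be scale invariant, so we may assume that $\bar g(0)=1$.

The squared gain of the window is $p_{\psi,K}(\lambda)=|\sum_j\hat\psi(K(\lambda+2\pi j))|^2$. Define
$$q_{\psi,K}(x,h)=K^{a(h)}p_{\psi,K}(x/K)f_h(x/K)\,\mathbf 1_{|x|\le\pi K}.$$
By (2) and dominated convergence,
$$q_{\psi,K}(x,h)\to|\hat\psi(x)|^2|x|^{a(h)}\quad\text{in }L^1(\langle x\rangle^rdx)\text{ for every }r.\tag{13}$$
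The same holds for the first derivatives in $h$. Put $\tilde S_\psi=K^{a(H_c)+1}S_\psi$ and $\mu_\psi(h)=\int|\hat\psi|^2|x|^{a(h)}dx$. Then
$$\mathbb E\tilde S_\psi=\int q_{\psi,K}(x,H_c)\,\bar g(x/K)\,dx=\mu_\psi(H_c)+o(1).\tag{14}$$

The support of $\psi$ is compact in $(0,1)$, so $S_\psi$ averages at least $V/C$ terms, even when $K=T_c$. For centered jointly Gaussian variables, the covariance of the squares is twice the squared covariance. Parseval's identity therefore gives
$$\operatorname{Var}\tilde S_\psi\le\frac{CK^{2a(H_c)+2}}V\int p_{\psi,K}(\lambda_c)^2g(\lambda)^2\prod_if_{H_i}(\lambda_i)^2\,d\lambda\le\frac{CK}V .\tag{15}$$
Here (7) ensures that $2a(H_i)>-1$ for every $i$.

*Step 2: choice of windows.* Fix $h_0\in[h_c^-,h_c^+]$, and take $p$ from Proposition 1(ii) at $h_0$. We claim that $p$ is a limit, in the Schwartz space, of finite real combinations $p^*=\sum b_\psi^*|\hat\psi|^2$.

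Write $p=\hat\varphi$ with real $\varphi\in C_c^\infty(-1,1)$. A partition of unity gives $\varphi=\sum_j\varphi_j$, where each $\varphi_j(\cdot-y_j)$ is supported in $(0,1)$ for some $y_j\in(0,1)$. Let $\omega$ be a narrow even mollifier. Put $\psi_j=\varphi_j(\cdot-y_j)$ and $\omega_j=\omega(\cdot-y_j)$. Then
$$p\,\hat\omega=\sum_j\operatorname{Re}\bigl(\hat\psi_j\overline{\hat\omega_j}\bigr)=\frac14\sum_j\bigl(|\hat\psi_j+\hat\omega_j|^2-|\hat\psi_j-\hat\omega_j|^2\bigr).$$
As the mollifier narrows, $p\hat\omega\to p$, which proves the claim.

Fix an integer $J\ge2$ with $2J>\gamma$, and a nonzero window $\psi_0$. Add the windows $\psi_0(2^l\cdot)$, $0\le l<J$. Their moments are
$$\int\bigl|\widehat{\psi_0(2^l\cdot)}\bigr|^2|x|^{a+2j}dx=2^{l(a+2j-1)}\int|\hat\psi_0|^2|x|^{a+2j}dx,\qquad 0\le j,l<J .$$
This is a Vandermonde matrix with rescaled rows, so it is invertible. By (13), for large $K$ we can adjust $b^*$ in these $J$ coordinates, in a unique way, to obtain coefficients $b_K(h)$ such that
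$$\int\sum_\psi b_{\psi,K}(h)\,q_{\psi,K}(x,h)\Bigl(2K\sin\frac x{2K}\Bigr)^{2j}dx=0,\qquad0\le j<J .\tag{16}$$
The functions $b_K$ converge in $C^1$ to a limit $b_\infty$.

Put $p_h=\sum_\psi b_{\psi,\infty}(h)|\hat\psi|^2$, and let $\Theta_h$ be the Fourier transform of $p_h|x|^{a(h)}$. Define
$$A(h)=\Bigl(2\int_0^\infty t^{-2\gamma-1}\Theta_h^2\,dt\Bigr)^{1/2},\qquad D(h)=2\int p_h|x|^{a(h)}\log|x|\,dx .$$
An even function $q$ whose moments of orders $0,2,\dots,2J-2$ vanish satisfies
$$|\hat q(t)|\le\min(1,t^{2J})\int|q|(1+x^{2J})\,dx.$$
It follows that $A$ is finite and continuous. The function $D$ is continuous as well.

All moments of $p|x|^{a(h_0)}$ vanish, so $p_{h_0}\to p$ as $p^*\to p$. The last inequality then shows that $A(h_0)$ tends to the corresponding value for $p$, and $D(h_0)\to1$. We fix $p^*$ so that
$$D(h_0)>0,\qquad A(h_0)<(1+\varepsilon)\Lambda(h_0)D(h_0).\tag{17}$$

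*Step 3: bias.* Let $\Psi(h)=\sum_\psi b_{\psi,K}(h)\tilde S_\psi$. Let $\Theta^K$ be the Fourier transform of $\sum_\psi b_{\psi,K}(H_c)q_{\psi,K}(\cdot,H_c)$. By (13), $\Theta^K-\Theta_{H_c}\to0$ uniformly.

The function $\cos k\lambda$ is a Chebyshev polynomial in $\cos\lambda$. By Markov's inequality and Taylor's formula, it differs by at most $k^{2J}(1-\cos\lambda)^J$ from a polynomial of degree less than $J$ in $1-\cos\lambda$. So (16) gives
$$|\Theta^K(k/K)|\le C\min(1,|k/K|^{2J}).$$
Expand $\bar g$ in (14) in its Fourier series. The Cauchy–Schwarz inequality and dominated convergence of the Riemann sums give
$$|\mathbb E\Psi(H_c)|\le L\Bigl(2\sum_{k\ge1}k^{-2\gamma-1}\Theta^K(k/K)^2\Bigr)^{1/2}=LK^{-\gamma}\bigl(A(H_c)+o(1)\bigr).\tag{18}$$

*Step 4: the local estimator.* The case $j=0$ of (16) gives $b_\infty(h)\cdot\mu(h)=0$. Differentiating yields $b_\infty'(h)\cdot\mu(h)=D(h)$.

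By (14), (17), (18) and continuity, there are $r>0$ and $D_0>0$ with the following properties. Put $I=[h_0-2r,h_0+2r]\cap[h_c^-,h_c^+]$. If $K$ is large and $H_c\in I$, then
$$|\mathbb E\Psi(H_c)|\le(1+\varepsilon)D_0\Lambda(H_c)LK^{-\gamma}.$$
If in addition $|\tilde S-\mathbb E\tilde S|\le r$, then $\Psi'\ge D_0$ on $I$.

Let $\hat H_I$ be the smallest minimizer of $|\Psi|$ on $I$. It can be computed from the $S_\psi$, because they differ from the $\tilde S_\psi$ by a common positive factor. When $H_c\in I$ and $\Psi'\ge D_0$ on $I$, the value $\Psi(\hat H_I)$ lies between $0$ and $\Psi(H_c)$. Hence
$$|\hat H_I-H_c|\le\frac{|\Psi(H_c)|}{D_0}\le(1+\varepsilon)\Lambda(H_c)LK^{-\gamma}+C|\tilde S-\mathbb E\tilde S| .\tag{19}$$

*Step 5: selecting the interval.* Cover $[h_c^-,h_c^+]$ by finitely many of the intervals $(h_0-r,h_0+r)$. From now on, $\tilde S$ lists the energies of all their windows. The first-step estimate is
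$$\check H=N-1-\tfrac12\log_2\bigl(S_{\psi_0(2\cdot)}/S_{\psi_0}\bigr),$$
clipped to $[h_c^-,h_c^+]$. Choose the first covering interval that contains $\check H$, and let $\hat H_c$ be the corresponding $\hat H_I$.

We have $\mu_{\psi_0(2\cdot)}(h)/\mu_{\psi_0}(h)=2^{2N-2h-2}$. So, by (14), there is $r_*>0$, smaller than every $r$, such that for large $K$ the event $|\tilde S-\mathbb E\tilde S|\le r_*$ implies $|\check H-H_c|\le\min r$. On this event the selected $I$ contains $H_c$, and (19) holds.

Off this event, $|\hat H_c-H_c|\le1\le|\tilde S-\mathbb E\tilde S|/r_*$. Thus the final bound in (19) always holds for $\hat H_c$, with a larger $C$. Taking $L^2$ norms and using (15) completes the proof. ∎

*Proof of the upper bounds in Theorems 3 and 4.* For Theorem 3, apply Theorem 5 with $\varepsilon=1$ and an integer $T_0\ge K_0$. Let $K$ be the integer in $[T_0,T_c]$ nearest to $K_*=(L^2V)^{1/(2\gamma+1)}$. The cases $K_*<T_0$, $T_0\le K_*\le T_c$ and $K_*>T_c$ give the three terms of (8), in that order.

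For Theorem 4, take $K=T_c$. Then $\sqrt{K/V}=o(LT_c^{-\gamma})$, so $\limsup\mathcal R_c^*/(LT_c^{-\gamma})\le1+\varepsilon$ for every $\varepsilon>0$. ∎

## IV. Examples and discussion

Throughout this section $L>0$ is fixed and (7) holds.

*a) Shape of the sample.* On a cube of side $n$, the minimax error has order
$$n^{-\gamma\min\{d/(2\gamma+1),\,1\}}.$$
Extra dimensions improve the rate up to $d=2\gamma+1$ and no further. For $d>2\gamma+1$, Theorem 4 gives the exact constant.

Now suppose, as in the main theorem of [1], that only one side grows. The parameter of that axis can be estimated at the rate $V^{-\gamma/(2\gamma+1)}$. By Theorem 2, none of the other parameters has a consistent estimator, however small $L$ is, and even if the filter is known to be $C^\infty$. This does not contradict [1], where the sheet is exact.

*b) Number of vanishing moments.* By (1), passing from $N$ to $N+1$ multiplies the resolution limit by $1+\gamma/(N-H_c)$. For $\gamma=1$ the limit is simply $2(N-H_c)L/T_c$. Wu and Ding keep $N$ small because longer wavelets leave fewer coefficients. In the regime of Theorem 4, vanishing moments carry a cost that no choice of wavelet or estimator avoids. Table I includes $N=3$, the value used in their simulations.

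**Table I.** The constant $\Lambda(1/2)$.

| | $N=1$ | $N=2$ | $N=3$ |
|---|---|---|---|
| $\gamma=1/2$ | $\sqrt2/2$ | $\sqrt2$ | $4\sqrt2/3$ |
| $\gamma=1$ | $1$ | $3$ | $5$ |
| $\gamma=2$ | $\sqrt2$ | $5\sqrt2$ | $35\sqrt2/3$ |

*c) A check of the constant.* The following first-order calculation is not used in the proofs. Take $h=1/2$ and ignore $\rho_h$, so that $\partial_h\log f_h$ has Fourier coefficients $1/|k|$.

For $N=1$ the density is flat, and the filter must cancel these coefficients up to lag $T_c$. Per unit of $\Delta^2$, its squared seminorm is $2\sum_{k<T_c}k^{2\gamma-1}\sim T_c^{2\gamma}/\gamma$. This gives $\Lambda=\sqrt\gamma$.

For $N=2$ the density is $2-2\cos\lambda$, so the coefficients need only be cancelled up to a common constant $b$. The squared seminorm becomes
$$\min_b\,2\sum_{k\le T_c}k^{2\gamma+1}(1/k-b)^2\sim\frac{T_c^{2\gamma}}{\gamma(2\gamma+1)^2}.$$
This gives $\Lambda=(2\gamma+1)\sqrt\gamma$. Both values agree with (1).

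## V. Conclusions

We considered lattice samples of an fBs seen through an unknown filter in $\mathcal G(\gamma,L)$, and all estimators based on their $N$th-order differences. Under the condition on $N$ used in [1], and for $T_c$ above a constant, the minimax error has order (8). Volume governs the error until $L^2V$ reaches $T_c^{2\gamma+1}$, and the side length governs it afterwards. Far into the second regime, as $T_c\to\infty$, the error is asymptotic to $\Lambda(H_c)LT_c^{-\gamma}$.

Outside the regime of Theorem 4 we have determined only the order of the error, and our choice of scale there uses $\gamma$ and $L$. The constant (1) is specific to the Sobolev class of Definition 2.
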